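\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exponential Distortion in Least-Squares Angle-based Localization\\ of Periodic Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which shape least-squares angle-based localization returns when the measurements are noisy and the team is large.
We consider $N$ robots on a periodic planar grid, with a periodic directed sensing graph whose local blocks are stably determined by their angles.
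The bearings, or the measured cosines, carry Gaussian noise of size $\sigma\le N^{-1/6}/\log N$.
First, we prove that with high probability the nonconvex cost has a unique global minimizer up to similarity.
This minimizer multiplies the grid edge at position $z\in\C$ by $(1+o(1))e^{c\sigma^2z}$, where $c$ depends only on the network and the noise model.
If $c\neq0$, then within this noise range the shape is recovered if and only if $\sigma=o(N^{-1/4})$, although the linearized analysis predicts recovery throughout.
Next, we show that combining two least-squares fits restores recovery in the whole range.
Finally, we prove that $c>0$ for a triangular lattice of cameras with a common heading and a field of view between $240^\circ$ and $360^\circ$, in two cases: nearest-neighbor sensing with cosine noise, where least squares is maximum likelihood, and a large sensing range with bearing noise.
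\end{abstract}

\section{Introduction}

A team of robots with cameras can reconstruct its own shape from the angles between lines of sight, with no compass and no common frame.
\textit{Angle rigidity} describes when exact angles suffice for this task.
With noisy angles, the usual procedure is to return the configuration that fits them best in the least-squares sense.

The noise-free theory is well developed.
Planar angle rigidity was studied in \cite{Jing19}, and graphical characterizations are given in \cite{Huang26}.
Presenza, Colombo, Mas and Giribet \cite{Presenza26} treat the \textit{directed} graphs produced by cameras with limited range and field of view.
They localize the team by gradient descent on the squared residuals of all measured cosines, and prove local exponential convergence for exact data.
They assess robustness through the angle rigidity eigenvalue.

For noisy data, a maximum likelihood formulation appears in \cite{Jing22}, and consistency is known for a single source observed from known positions \cite{Hu25}.
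The accuracy of whole networks is usually analyzed to first order in the noise, through eigenvalues or Fisher information \cite{Liang23,Shen10}.
This approach has a long history in geodesy; see Meissl's work on large angular networks \cite{Meissl76}.
In mechanics, planar structures that resist shear but not dilation are known to deform most easily by conformal maps \cite{Sun12,Czajkowski22}.

First-order analysis does not see bias.
Nonlinear least squares has a bias of order $\sigma^2$ \cite{Box71}, and such biases need not average out when the number of unknowns grows with the data \cite{NS48}.
They are a known source of drift in visual odometry \cite{DG09}.
The sensing model of \cite{Presenza26} gives a reason to expect them to accumulate: cameras that share a heading single out a direction, even in a perfectly regular formation.
We therefore ask: \textit{which shape minimizes the noisy cost when the team is large?}

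We answer this for periodic planar grids whose local blocks are stably determined by their angles, under Gaussian noise $\sigma\le N^{-1/6}/\log N$.
Our first contribution identifies the \textit{global} minimizer.
Edge by edge, it is the image of the true configuration under a map with derivative $e^{c\sigma^2z}$.
If $c\ne0$, least squares breaks down at $\sigma\asymp N^{-1/4}$.
At that level the error is deterministic in the limit, and straight rows of robots are returned as arcs of logarithmic spirals, circles or rays.
We know of no earlier result that determines the global minimizer, or its noise threshold, for a growing network with angle measurements only.
Our second contribution is a correction that recovers the shape throughout the stated range, so the threshold is a property of the estimator and not of the data.
Our third contribution proves that $c\neq0$ occurs for the cost and camera model of \cite{Presenza26}, including a case where least squares is maximum likelihood.

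The proof uses triangle shapes as unknowns, subject to closure conditions at the vertices.
This idea comes from condition adjustment in geodesy and from Thurston's gluing equations, where the exponential is the developing map of a similarity structure on a torus \cite{Thurston}.
We encode shapes with the midpoint interpolation of \cite{CR73}.
In these coordinates the problem is uniformly well conditioned, even when the estimate is far from the true configuration.

Section \ref{sec:prelim} introduces the model, and Section \ref{sec:shapes} develops the shape coordinates.
Section \ref{sec:main} proves the main theorem, the threshold and the correction.
Section \ref{sec:cameras} treats camera networks, and Section \ref{sec:conclusions} discusses limitations and open questions.

\section{Preliminaries and Notation}
\label{sec:prelim}

We identify the plane with $\C$ and write $\partial,\bar\partial$ for the Wirtinger derivatives.
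A similarity is a map $z\mapsto az+b$ (\textit{direct}) or $z\mapsto a\bar z+b$, with $a\ne0$.
The Euclidean norm of an array is $\|\cdot\|$.
Constants $C$ and $O(\cdot)$ depend only on the infinite network and the noise model defined below.
For a compactly supported Lipschitz function $f:\C\to\C$, the Jacobian integrates to zero, which means that
\begin{equation}
\int|\partial f|^2=\int|\bar\partial f|^2 .
\label{eq:korn}
\end{equation}
We also use Gaussian concentration \cite{BLM13}: an $\ell$-Lipschitz real function of a standard Gaussian vector has variance at most $\ell^2$, and deviates from its mean by more than $t\ell$ with probability at most $2e^{-t^2/2}$.

\subsection{Angle Rigidity}

Robot $i$ is at $p_i\in\C$ and observes a finite set $\mathcal O_i$ of other robots.
As in \cite{Presenza26}, every unordered pair $\{j,k\}\subseteq\mathcal O_i$ gives an angle $a=(i,j,k)$, with
\[
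\theta_a=\arg\frac{p_k-p_i}{p_j-p_i},\qquad \alpha_a(p)=\cos\theta_a .
\]
The angle function $\alpha=(\alpha_a)$ is defined on all configurations in which observed pairs do not coincide.
Its differential at $p$ is denoted by $A$.
A framework is \textit{infinitesimally angle rigid} (IAR) if $Av=0$ holds only for the trivial motions $v_i=b_0+b_1p_i$, with $b_0,b_1\in\C$.

\subsection{Network Model}

Our teams are pieces of an infinite network indexed by $\Z^2$, with $p_0=0$.
The \textit{grid triangles} are $\{i,i+(1,0),i+(1,1)\}$ and $\{i,i+(0,1),i+(1,1)\}$.
Their sides, the \textit{grid edges}, need not be sensing edges.

\begin{assumption}
The positions map the grid triangles to a triangulation of the plane.
There are an integer $P\ge1$ and a real-linear isomorphism $\Lambda:\mathbb R^2\to\C$ such that $p_{i+n}=p_i+\Lambda n$ and $\mathcal O_{i+n}=\mathcal O_i+n$ for all $n\in P\Z^2$.
\label{as:periodic}
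\end{assumption}

\begin{assumption}
There is an integer $r\ge2$ for which the translates of $\{0,\dots,r\}^2$, called blocks, have the following properties.
The three robots of every angle lie in a block.
Every block $Q$, with its induced sensing graph, is IAR.
If its angle function satisfies $\alpha_Q(q^n)\to\alpha_Q(p)$, then $q^n\to p$ on $Q$ after suitable similarities.
\label{as:rigid}
\end{assumption}

For $L\ge r$, the \textit{team} is $\{0,\dots,L\}^2$ with the induced sensing graph, so that $N=(L+1)^2$.
The words \textit{periodic} and \textit{stationary} refer to translations by $P\Z^2$.

\subsection{Measurement Model}

Let $\xi$ be a family of independent standard Gaussians and put $\eta=\sigma\xi$.
The data $y=y(\eta)$ follow one of two models:
\[
\text{cosine noise: }\ y_a=\cos\theta_a+\eta_a,
\qquad
\text{bearing noise: }\ y_{ijk}=\cos(\theta_{ijk}+\eta_{ik}-\eta_{ij}).
\]
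The least-squares estimate $\hat p$ minimizes
\begin{equation}
J(q)=\tfrac12\|\alpha(q)-y\|^2 .
\label{eq:cost}
\end{equation}
This is the cost of \cite{Presenza26} without its single distance term, which only fixes the scale.
Under cosine noise, $\hat p$ is the maximum likelihood estimate.
We measure the shape error relative to the size of the team,
\[
\operatorname{err}(q)=\inf_{S\text{ similarity}}\ \max_i\frac{|S(q_i)-p_i|}{L}.
\]

\section{Relation between Triangle Shapes and Positions}
\label{sec:shapes}

In this section, we rewrite the minimization of \eqref{eq:cost} in local coordinates.
Assumptions \ref{as:periodic} and \ref{as:rigid} are in force throughout.

\subsection{Shape coordinates}

Regard the sides $e$ of a grid triangle $T$ as complex numbers, oriented counterclockwise, and let $m_e$ be their midpoints.
A triangle with the same orientation and nearly the same shape has sides $e\exp X_e$, for three nearly equal numbers $X_e$.
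A direct similarity adds a common constant to them.
Let $x\,dz+x'd\bar z$ be the differential of the affine function equal to $X_e$ at $m_e$.
The new sides close up if and only if
\[
\sum_e e\exp(xm_e+x'\bar m_e)=0 .
\]
At the origin, the derivative of the left side is $\oint z\,dz=0$ in $x$, and $\oint\bar z\,dz=2\ii\operatorname{area}(T)$ in $x'$.
Hence, near the origin, the condition reads $x'=F_T(x)$, with $F_T$ holomorphic and $F_T(0)=F_T'(0)=0$.
Thus $x$ is a coordinate for the shape of $T$.
It is a discrete version of $f''/f'$ for a conformal map $f$.

Write $x(q)=(x_T)$ for the shapes of a configuration $q$.
By a \textit{form} we mean a complex $1$-form that is constant on each grid triangle, such as
\[
\omega(x)=x\,dz+F(x)\,d\bar z .
\]
For an interior vertex $i$, let $H_i(\omega)$ be the integral of $\omega$ counterclockwise around the polygon through the midpoints of the grid edges at $i$.
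A form is \textit{closed} if all $H_i(\omega)$ vanish.
Functions on vertices are extended affinely to each triangle.

\begin{lemma}
The following hold on a block, on a team, and on the whole plane.
\begin{enumerate}
\item[(a)] A form is closed if and only if it has a potential, that is, numbers $X_e$ on the grid edges whose midpoint interpolant has this differential on each triangle.
If $q$ is close to $p$, then $\omega(x(q))$ is closed.
If the entries of $x$ are small and $\omega(x)$ is closed, then the vectors $e\exp X_e$ are the edges of a configuration with shapes $x$.
\item[(b)] If $\mu$ is a finitely supported function on the interior vertices, then $\int\omega\wedge d\mu=\sum_i\mu_iH_i(\omega)$.
\item[(c)] On a team, $|\mu_i-\mu_j|\le C\sqrt{\log L}\,\|d\mu\|$ for every vertex function $\mu$, and $|X_e-X_{e'}|\le C\sqrt{\log L}\,\|\omega\|$ for every closed form $\omega$.
\end{enumerate}
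\label{lem:forms}
\end{lemma}
\begin{proof}
(a) Join the three midpoints in each triangle.
The bounded faces of the resulting plane graph are the midpoint triangles, around which every form integrates to zero, and the polygons defining $H_i$.
This gives the first claim.
For $q$ close to $p$, the principal logarithms of the edge ratios are a potential.
For the last claim, the vectors $e\exp X_e$ sum to zero around every grid triangle, hence around every cycle.

(b) Let $\mu$ equal $1$ at $i$ and $0$ elsewhere.
On a counterclockwise triangle $(i,j,k)$, Stokes' theorem gives $\int\omega\wedge d\mu=\frac12\omega(p_k-p_j)$, which is the contribution of this triangle to $H_i$.

(c) The effective resistance between two vertices of a square grid of side $L$ is $O(\log L)$ \cite{Chandra96}, which is the first inequality.
For the second, assign to each vertex the value $X_e$ of an incident edge.
The differences of this function along grid edges are bounded by nearby values of $\omega$, so the first inequality applies.
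\end{proof}

\subsection{The Lagrangian and its linearization}

For each angle $a$, choose a block $Q(a)$ containing its robots.
Integrating along fixed spanning trees in Lemma \ref{lem:forms}(a) gives a smooth function $\alpha_a(x)$ of the shapes in $Q(a)$, defined near $0$.
It equals the cosine of that angle whenever $\omega(x)$ is closed in $Q(a)$.
We make these choices periodically.
In a team, we change them only near the boundary, so that $Q(a)$ lies in the team.

The Lagrangian of \eqref{eq:cost} is
\[
\Phi(x,d\mu;\eta)=\tfrac12\|\alpha(x)-y(\eta)\|^2+\Re\int\omega(x)\wedge d\mu .
\]
We view it as a function of an array $u$ consisting of $x$ and an arbitrary form, with six real entries per triangle.
Its gradient is
\begin{equation}
\nabla_u\Phi=Mu-G\eta+R(u,\eta),
\label{eq:grad}
\end{equation}
where $M,G$ are linear and $R$ vanishes to second order at the origin.
Each entry of \eqref{eq:grad} is one of finitely many smooth functions of boundedly many nearby entries.
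In particular, \eqref{eq:grad} makes sense on the infinite network.
We use the subscript $L$ for the team versions, which differ only within a bounded distance of the boundary.

A \textit{test pair} is $(x,d\mu)$ with $x$ and $\mu$ finitely supported.
Let $\mathcal H$ be the closure of the test pairs in $\ell^2$.
Let $\mathcal H_L$ consist of the pairs on the team with $\mu=0$ on its boundary.
By Lemma \ref{lem:forms}(b), $\omega(x)$ is closed at every critical point of $\Phi$ on $\mathcal H_L$.

\begin{proposition}
For each $f\in\ell^2$ there is a unique $u=Kf\in\mathcal H$ with $Mu-f\perp\mathcal H$.
The same holds on each team, and $\|K\|,\|K_L\|\le C$.
\label{prop:linear}
\end{proposition}
\begin{proof}
Let $B$ be the differential of $\alpha(x)$ at $0$.
The system is a saddle-point problem with quadratic form $\|Bx\|^2$ and constraint form $\Re\int x\,dz\wedge d\mu$, both uniformly bounded.
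By Brezzi's theorem \cite{Brezzi74}, it has a uniformly bounded inverse provided that
\[
\|d\mu\|\le C\sup_{\|x\|=1}\Re\int x\,dz\wedge d\mu,
\qquad
\|x\|\le C\|Bx\|\ \text{ whenever } x\,dz\text{ is closed}.
\]
The first inequality follows from \eqref{eq:korn}, since $x\,dz\wedge d\mu=x\,\bar\partial\mu\,dz\wedge d\bar z$.

For the second, let $X$ be a potential of $x\,dz$.
Then $\sum_e eX_e=0$ on each triangle, so the numbers $eX_e$ are the edge differences of a velocity $v$.
Along $p+tv$ the shapes have derivative $x$, and therefore $Bx=Av$.
Trivial motions do not change shapes and every block $Q$ is IAR, so $\|x|_Q\|\le C\|A_Qv\|$.
Summing the squares over the blocks gives the claim.
\end{proof}

We say that a pair $u=(x,d\mu)$ on the infinite network, not necessarily in $\ell^2$, \textit{has source $f$} if $Mu-f$ is orthogonal to all test pairs.

\begin{lemma}
If $u$ has source $f$, then on the team
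\[
\|u-K_Lf\|^2\le C\sum|x_T|^2+C\sum|\mu_i|^2 ,
\]
where the sums run over the triangles within a bounded distance of the boundary and over the boundary vertices.
\label{lem:boundary}
\end{lemma}
\begin{proof}
Restrict $u$ to the team and set $\mu$ to zero on the boundary, obtaining $\tilde u\in\mathcal H_L$.
Elements of $\mathcal H_L$ are test pairs, so $\tilde u=K_L(f+M_L\tilde u-Mu)$.
The squared norms of $M_L\tilde u-Mu$ and $\tilde u-u$ on the team obey the stated bound, and $\|K_L\|\le C$.
\end{proof}

\subsection{Global optimality}

Shape coordinates describe only configurations that are locally close to $p$.
The next result compares a critical point with all configurations, including folded and branched ones.

\begin{proposition}
There is $\varepsilon_1>0$, independent of $L$, with the following property.
Let $(\hat x,d\hat\mu)$ be a critical point of $\Phi$ on $\mathcal H_L$, and suppose all entries of $\hat x$, $\hat\mu$ and $\eta$ have modulus at most $\varepsilon_1$.
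Then the configuration $\hat p$ with shapes $\hat x$ is the unique global minimizer of $J$, up to similarity.
\label{prop:global}
\end{proposition}
\begin{proof}
By Assumption \ref{as:rigid}, $\alpha_Q$ is an immersion at $p$ modulo direct similarities, and nearly correct angles force a nearly correct block.
Hence there is $\delta>0$ such that configurations of a block with $\|\alpha_Q(q)-\alpha_Q(p)\|\le2\delta$ are close to $p$ after a similarity, and any two of them then satisfy
\begin{equation}
\|x(q)-x(q')\|\le C\|\alpha_Q(q)-\alpha_Q(q')\|.
\label{eq:local}
\end{equation}
For small $\varepsilon_1$ we have $\|\alpha_Q(\hat p)-\alpha_Q(p)\|\le\delta$ on every block of the team.

Let $q$ be any configuration and $\Delta=\alpha(q)-\alpha(\hat p)$.
Call a block \textit{good} if $\|\Delta|_Q\|\le\delta$.
At most $C\|\Delta\|^2$ blocks are not good.
If $T$ lies in a good block, let $x_T$ be the shape of $T$ in $q$, reflected if necessary; this does not depend on the block.
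Otherwise put $x_T=\hat x_T$.
Then $h=x-\hat x$ has bounded entries, and $\|h\|\le C\|\Delta\|$ by \eqref{eq:local}.

Write $H(x)=(H_i(\omega(x)))_i$.
If $Q(a)$ is good, then $\alpha_a(x)=\alpha_a(q)$.
If $i$ is interior to a good block, then $H_i(x)=H_i(\hat x)=0$.
Apply Taylor's formula at these indices, and bound the contribution of each of the remaining $O(\|\Delta\|^2)$ indices by a constant.
This gives the $\ell^1$ estimate
\[
\|\Delta-D\alpha(\hat x)h\|_1+\|DH(\hat x)h\|_1\le C\|\Delta\|^2 .
\]
Criticality says that $\langle\alpha(\hat p)-y,D\alpha(\hat x)h\rangle+\Re\sum_i\hat\mu_iDH_i(\hat x)h=0$.
The entries of $\alpha(\hat p)-y$ and $\hat\mu$ are $O(\varepsilon_1)$, so $|\langle\alpha(\hat p)-y,\Delta\rangle|\le C\varepsilon_1\|\Delta\|^2$.
For small $\varepsilon_1$,
\[
J(q)-J(\hat p)=\tfrac12\|\Delta\|^2+\langle\alpha(\hat p)-y,\Delta\rangle\ge\tfrac14\|\Delta\|^2 .
\]
If $\Delta=0$, then $q$ is similar to $\hat p$ on every block by \eqref{eq:local}.
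Neighboring blocks share a triangle, so these similarities coincide.
\end{proof}

\section{Angle-based Estimation in Large Networks}
\label{sec:main}

In this section, we first construct the first-order fluctuation and the second-order mean on the infinite network.
We then show that they control the minimizer on a finite team.

\subsection{The infinite network}

The rows of $KG$ are bounded in $\ell^2$, so $u_1=KG\xi$ is a centered Gaussian field, jointly stationary with $\xi$.
Finite linear relations satisfied by every column of $KG$ also hold for $u_1$.
Thus $u_1=(x_1,d\mu_1)$ for a function $\mu_1$ vanishing at $0$, and $u_1$ has source $G\xi$.
By Lemma \ref{lem:forms}(c), the values of $\mu_1$ on the team have variance $O(\log L)$.
Since $G_L\xi$ and $G\xi$ differ only near the boundary, Lemma \ref{lem:boundary} gives
\begin{equation}
\E\|u_1-K_LG_L\xi\|^2\le CL\log L .
\label{eq:u1}
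\end{equation}

Let $R_2$ be the quadratic part of $R$, and define the periodic array $f_2=\E R_2(u_1,\xi)$.
There is a pair $u_2=(x_2,d\mu_2)$, with $x_2$ and $\mu_2$ periodic, that has source $-f_2$.
Indeed, periodizing the test pairs turns this into a square linear system on one period.
A solution of the homogeneous system has squared norm $O(L)$ on the team by Lemma \ref{lem:boundary}, and being periodic it is zero.
The same lemma gives
\begin{equation}
\|u_2+K_Lf_2\|\le C\sqrt L .
\label{eq:u2}
\end{equation}

Testing the equation for $u_2$ with pairs $(0,d\mu)$ shows that the periodic form
\[
\omega_2=x_2\,dz+\tfrac12F''(0)\,\E[x_1^2]\,d\bar z
\]
is closed.
Translation by a period changes its potential by a constant.
Hence there are $c,c'\in\C$ such that this potential equals
\begin{equation}
c\,m_e+c'\bar m_e+\text{a periodic function of }e .
\label{eq:c}
\end{equation}

\subsection{The shape of the estimate}

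We can now state the main result.

\begin{theorem}
Let Assumptions \ref{as:periodic} and \ref{as:rigid} hold, with either noise model, and let $c$ be given by \eqref{eq:c}.
There is $\varepsilon_0>0$ such that, whenever
\[
\varepsilon\coloneqq(\sigma+\sigma^3L)\log L\le\varepsilon_0,
\]
the following holds with probability at least $1-1/N$.
The cost $J$ has a unique global minimizer up to similarity, and one of its representatives satisfies
\begin{equation}
\hat p_j-\hat p_i=(p_j-p_i)\exp\big(c\sigma^2p_i+O(\varepsilon)\big)
\quad\text{for every grid edge }\{i,j\}.
\label{eq:main}
\end{equation}
\label{thm:main}
\end{theorem}
\begin{proof}
All norms are taken on the team.

\emph{Truncation.}
Let $\chi$ clip each real entry to $[-\kappa,\kappa]$, and put $\tilde R(u,\eta)=R_L(\chi u,\chi\eta)$.
Each entry of $\tilde R$, as a function of its list $s$ of arguments, satisfies
\begin{equation}
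|\tilde R(s)-\tilde R(s')|\le C\min\{\kappa,|s|+|s'|\}\,|s-s'| .
\label{eq:lip}
\end{equation}
Fix $\kappa$, independent of $L$, so that $K_L\tilde R$ is $\frac12$-Lipschitz.
Then
\begin{equation}
u=K_L\big(G_L\eta-\tilde R(u,\eta)\big)
\label{eq:fixed}
\end{equation}
has a unique solution $u=(x,d\mu)\in\mathcal H_L$, which is a $C\sigma$-Lipschitz function of $\xi$.
In particular, its entries have variance $O(\sigma^2)$.
The Gaussian array $u'=K_LG_L\eta$ has the same property, and $\|u-u'\|\le C\|\tilde R(u',\eta)\|$.
Hence $\E\|u-u'\|^2\le C\sigma^4L^2$.

\emph{The mean.}
Put $m=\E u-\sigma^2u_2$ and $u^\circ=u-m$.
The entries of $u^\circ$ have second moments $O(\sigma^2)$.
The last estimate and \eqref{eq:u1} give
\[
\big(\E\|u^\circ-\sigma u_1\|^2\big)^{1/2}\le C\big(\sigma^2L+\sigma\sqrt{L\log L}\big).
\]
Let $\varepsilon'=\sigma^3L+\sigma^2\sqrt{L\log L}$.
By \eqref{eq:lip} and the Cauchy--Schwarz inequality in each entry,
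\[
\|\E\tilde R(u^\circ,\eta)-\E\tilde R(\sigma u_1,\eta)\|\le C\varepsilon' .
\]
Away from the boundary $\tilde R(s)=R_2(s)+O(|s|^3)$, and everywhere $\tilde R(s)=O(|s|^2)$.
Therefore $\|\E\tilde R(\sigma u_1,\eta)-\sigma^2f_2\|\le C\varepsilon'$.
Taking expectations in \eqref{eq:fixed} yields
\[
m=-K_L\E\big[\tilde R(u,\eta)-\tilde R(u^\circ,\eta)\big]-K_L\big(\E\tilde R(u^\circ,\eta)-\sigma^2f_2\big)-\sigma^2(K_Lf_2+u_2).
\]
The first term has norm at most $\frac12\|m\|$.
The other two are $O(\varepsilon')$, by the estimates above and \eqref{eq:u2}.
The function $F(\chi x)$ also satisfies \eqref{eq:lip}, so the same comparisons apply to $\tilde\omega=x\,dz+F(\chi x)\,d\bar z$.
We obtain
\begin{equation}
\|\E u-\sigma^2u_2\|+\|\E\tilde\omega-\sigma^2\omega_2\|\le C\varepsilon' .
\label{eq:mean}
\end{equation}

\emph{Fluctuations.}
Fix a grid edge $e_0$.
The functional $\omega\mapsto X_e-X_{e_0}$ on closed forms extends, by orthogonal projection, to a functional $\ell_e$ on all forms with norm $O(\sqrt{\log L})$.
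Consider the entries of $u$ and $\eta$, the values $\mu_i$, and the numbers $\ell_e(\tilde\omega)$.
These are $O(N)$ functions of $\xi$, each $C\sigma\sqrt{\log L}$-Lipschitz.
With probability at least $1-1/N$, all are within $C\sigma\log L$ of their means.
Since $2\sigma^2\sqrt L\le\sigma+\sigma^3L$, we have $\varepsilon'\sqrt{\log L}\le C\varepsilon$.
On this event, \eqref{eq:mean} and Lemma \ref{lem:forms}(c) show that all entries of $u$, $\eta$ and $\mu$ are $O(\varepsilon)$, and that
\[
\ell_e(\tilde\omega)=\sigma^2\ell_e(\omega_2)+O(\varepsilon).
\]
For small $\varepsilon_0$ the truncation is inactive, so $u$ is a critical point of $\Phi$.
By Proposition \ref{prop:global}, it gives the unique global minimizer.
By \eqref{eq:c}, a representative satisfies
\begin{equation}
\hat p_j-\hat p_i=(p_j-p_i)\exp\big(\sigma^2(cp_i+c'\bar p_i)+O(\varepsilon)\big).
\label{eq:almost}
\end{equation}

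\emph{Conformality.}
It remains to show that $c'=0$.
Fix $t>0$, take $\sigma^2=t/L$, and sum \eqref{eq:almost} around the boundary of the team.
The left side sums to zero.
Dividing by $L$ and letting $L\to\infty$ gives
\[
\oint_{\partial\Omega}e^{t(cz+c'\bar z)}\,dz=0,\qquad \Omega=\Lambda[0,1]^2 .
\]
The derivative at $t=0$ is $2\ii c'\operatorname{area}(\Omega)$, so $c'=0$.
\end{proof}

\begin{remark}
Taking $\sigma^2=1/L$ shows that only one constant $c$ can satisfy Theorem \ref{thm:main}.
Hence $c$ does not depend on the auxiliary choices, and it respects symmetries.
If every team, with its sensing graph, is symmetric about the real axis, then $c$ is real.
If every team is symmetric under a half turn, then $c=0$.
\label{rem:symmetry}
\end{remark}

\subsection{The noise threshold and its correction}

In this subsection, $L\to\infty$ and $\sigma\le N^{-1/6}/\log N$, so that $\varepsilon\to0$.
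Limits are in probability.

\begin{corollary}
In this noise range, and under Assumptions \ref{as:periodic} and \ref{as:rigid}:
\begin{enumerate}
\item[(a)] If $\sigma^2L\to\tau<\infty$, a representative of $\hat p$ satisfies
\[
\max_i\big|\hat p_i/L-f(p_i/L)\big|\to0,\qquad f(z)=\int_0^ze^{c\tau w}\,dw .
\]
\item[(b)] If $c\ne0$ and $\sigma^2L\to\infty$, a quarter of the team collapses: the ratio of its estimated diameter to that of the whole team tends to zero.
\end{enumerate}
Consequently, if $c\ne0$, then $\operatorname{err}(\hat p)\to0$ if and only if $\sigma=o(N^{-1/4})$.
If $c=0$, then $\operatorname{err}(\hat p)\to0$ throughout the range.
\label{cor:threshold}
\end{corollary}
\begin{proof}
For (a), and for the case $c=0$, sum \eqref{eq:main} along grid paths of at most $2L$ edges starting at $0$.

For (b), let $k=|c|\sigma^2$ and $h=\max_i\Re(c\sigma^2p_i)$.
The maximum is attained, up to $O(k)$, at a corner.
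Summing \eqref{eq:main} over $\lfloor1/(Ck)\rfloor$ boundary edges from this corner, with $C$ large, shows that the estimated team has diameter at least $e^h/(C'k)$.
On the quarter at the opposite corner, $\Re(c\sigma^2p_i)\le h-kL/C$.
Its estimated diameter is thus at most $CLe^{h-kL/C}$, and the ratio is $O(kLe^{-kL/C})\to0$.

If $c\ne0$ and $\sigma^2L\not\to0$, then along a subsequence either (b) holds, or (a) holds with $f$ not a similarity.
Both exclude $\operatorname{err}(\hat p)\to0$.
\end{proof}

\begin{remark}
The linearized estimate is $K_LG_L\eta$.
By Proposition \ref{prop:linear} and Lemma \ref{lem:forms}(c), its relative edge errors are $O(\sigma\log L)$ with high probability, after removing a trivial motion.
First-order theory therefore predicts recovery whenever $\sigma\log N\to0$, and gives no sign of the threshold.
\end{remark}

The exponent in \eqref{eq:main} is linear in $\sigma^2$, so it can be removed by extrapolation, following the idea of \cite{CS94}.
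Suppose a second data set with noise level $\sqrt2\,\sigma$ is available.
It need not be independent of the first.
For example, if $\sigma$ is known, it is obtained by adding simulated noise to the measured cosines or bearings.

\begin{corollary}
In the setting of Corollary \ref{cor:threshold}, let $\hat p$ and $\hat p'$ minimize the costs of the two data sets, and give the same orientation to one grid triangle.
Define $\tilde p$ by summing the vectors
\[
(\hat p_j-\hat p_i)^2/(\hat p'_j-\hat p'_i)
\]
along shortest grid paths from $0$.
Then $\operatorname{err}(\tilde p)=O(\varepsilon)$ with probability at least $1-2/N$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to both data sets.
Up to a common complex factor and a common reflection, the displayed vector is $(p_j-p_i)\exp O(\varepsilon)$.
Each path has at most $2L$ edges.
\end{proof}

The correction uses the grid labels, but neither $c$ nor the true geometry.

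\section{Application to Camera Networks}
\label{sec:cameras}

It remains to show that $c$ can be nonzero.
In this section $P=1$, and we identify robots with their positions, which form a lattice in $\C$.

\subsection{Equations for the distortion constant}

For a random expression that is smooth in $\sigma$, let $[\,\cdot\,]_2$ be the expectation of its Taylor coefficient of $\sigma^2$.

\begin{lemma}
The linearized displacement $v=(A^\top A)^{-1}A^\top y'(0)\xi$, defined by Fourier transform, has stationary Gaussian increments.
There is $b\in\C$ such that the configuration
\[
q(z)=z+\sigma v(z)+\sigma^2\big(\tfrac c2z^2+b\bar z\big)
\]
satisfies, for $g(z)=z^2$ and for $g(z)=\bar z$,
\begin{equation}
\Big[\sum_{a\text{ measured at }0}(\alpha_a(q)-y_a)\,\frac{d}{dt}\Big|_{t=0}\alpha_a\big(q+t\,g(q)\big)\Big]_2=0 .
\label{eq:balance}
\end{equation}
\label{lem:balance}
\end{lemma}
\begin{proof}
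On each triangle, the change of shape caused by a velocity $v$ is a nonzero multiple of $\bar\partial v$, since both are complex-linear and vanish exactly on trivial motions.
For finitely supported $v$, \eqref{eq:korn} and the proof of Proposition \ref{prop:linear} give $\|dv\|\le C\|Av\|$.
Thus the increments in the statement are obtained from $\xi$ by bounded Fourier multipliers.
At almost every frequency, the closure condition selects a line in the space $\C^2$ of shapes, and velocities span this line.
Hence the shape changes of finitely supported velocities are dense among the $x\in\ell^2$ with $x\,dz$ closed.
It follows that $v$ has shape change $x_1$.

The periodic shape arrays form a space $\C^2$, spanned by the shape changes of $z^2$ and $\bar z$.
We can therefore choose $c_0,b$ so that $q=z+\sigma v+\sigma^2(\frac{c_0}2z^2+b\bar z)$ has $[x(q)]_2=x_2$.
Then $[\omega(x(q))]_2=\omega_2$.
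Expanding the logarithms of the edge ratios shows that its potential is $c_0m_e$ plus a periodic function, so $c_0=c$.

Let a dot denote the derivative along $q+t\,g(q)$ at $t=0$.
For an edge $e=\{i,j\}$, $\dot X_e$ equals $q_i+q_j$ or $\overline{(q_j-q_i)}/(q_j-q_i)$.
Thus $\dot x$ and the closed form $\dot\omega$ depend only on nearby increments of $q$, and their coefficients of orders $0$ and $1$ in $\sigma$ are stationary.
Since $P=1$, we have $d\mu_2=0$.
By the equations for $u_1$ and $u_2$, the gradient $\nabla_x\Phi(x(q),\sigma\,d\mu_1;\eta)$ has no terms of order $0$ or $1$, and its term of order $2$ has mean zero.

Pair this gradient with $\dot x$ and regroup terms by stationarity.
This gives \eqref{eq:balance} with the additional term $[\sigma\Re\int\dot\omega\wedge d\mu_1]_2$, integrated over one grid cell.
By Lemma \ref{lem:forms}(b), the same integral over a team involves only the boundary values of $\mu_1$, so its mean is $O(L\sqrt{\log L})$.
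A team has $L^2$ cells, and the additional term is therefore zero.
\end{proof}

\subsection{Cameras with a common heading}

Let $\zeta=e^{\ii\pi/3}$ and $p_{(m,n)}=m\zeta+n\bar\zeta$, so that the grid triangles are equilateral.
We use the sensing model of \cite{Presenza26}, with range $\rho>1$, field of view $\phi$, and all optical axes along the positive real direction:
\[
j\in\mathcal O_i\iff 0<|p_j-p_i|<\rho\ \text{ and }\ |\arg(p_j-p_i)|<\phi/2 .
\]

\begin{theorem}
Let $4\pi/3<\phi<2\pi$.
This network satisfies Assumptions \ref{as:periodic} and \ref{as:rigid}, and:
\begin{enumerate}
\item[(a)] under cosine noise, $c>0$ when $1<\rho\le\sqrt3$;
\item[(b)] under bearing noise, $\rho c$ has a positive limit as $\rho\to\infty$, so $c>0$ for all sufficiently large $\rho$.
\end{enumerate}
\label{thm:cameras}
\end{theorem}
\begin{proof}
Every robot sees its neighbors in the directions $1,\pm\zeta,\pm\bar\zeta$.
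Hence two angles of each grid triangle are measured.
For any two adjacent triangles, one of the two $120^\circ$ angles that they form is also measured, which excludes a fold.
This gives Assumption \ref{as:rigid}, and Assumption \ref{as:periodic} is clear.
By Remark \ref{rem:symmetry}, $c$ is real.

For $e\in\mathcal O_0$, put $w_e=(v(e)-v(0))/e$.
In the configuration $q$ of Lemma \ref{lem:balance}, the bearing of $e$ has turned by
\begin{equation}
\Im\log\big(1+\sigma w_e+\sigma^2(ce/2+b\bar e/e)\big).
\label{eq:turn}
\end{equation}
We write $\theta_{ef}=\arg(f/e)$.

\emph{Part (a).}
Here $\mathcal O_0=\{1,\pm\zeta,\pm\bar\zeta\}$.
Let $\delta_e$ be the result of applying $[\,\cdot\,]_2$ to \eqref{eq:turn}, and let $V_{e,f}=\operatorname{Var}\Im(w_f-w_e)$.
Stationarity gives $\E w_e^2=\E w_{-e}^2$, so $\delta_e-\delta_{-e}=c\Im e$.
The residual $Av-\xi$ is uncorrelated with the increments of $v$, because $Av$ is an orthogonal projection of $\xi$.
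Thus \eqref{eq:balance} with $g=z^2$ becomes
\[
\sum_{\{e,f\}\subseteq\mathcal O_0}\Big((\delta_f-\delta_e)\sin^2\theta_{ef}+\tfrac14V_{e,f}\sin2\theta_{ef}\Big)\Im(f-e)=0 .
\]
The terms containing $\delta$ sum to $\frac{9\sqrt3}8(\delta_\zeta-\delta_{-\zeta}+\delta_{-\bar\zeta}-\delta_{\bar\zeta})=\frac{27}8c$.
The others sum to $-\frac3{16}\Gamma$, where
\begin{equation}
\Gamma=V_{1,-\zeta}+V_{1,-\bar\zeta}-V_{1,\zeta}-V_{1,\bar\zeta}+2V_{\zeta,\bar\zeta}-2V_{-\zeta,-\bar\zeta}.
\label{eq:gamma}
\end{equation}
Hence $c=\Gamma/18$, which is positive by Lemma \ref{lem:integral} in the Appendix.

\emph{Part (b).}
In this part $\rho$ is large, and constants do not depend on it.
We first show that
\begin{equation}
\E|w_e|^2\le C/|e|^2\qquad(e\in\mathcal O_0).
\label{eq:small}
\end{equation}
Let $\mathcal B$ and $\mathcal B'$ be the sets of lattice vectors within $\rho/100$ of $\ii\rho/2$ and of $(\ii/4+1/10)\rho$, respectively.
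For $e\in\mathcal B$ and $e'\in\mathcal B'$, the triangles $\pm\{0,e,e'\}$ are uniformly nondegenerate.
Their sides are shorter than $\rho$ and within $30^\circ$ of the vertical, so all their angles are measured.
Their translates triangulate each coset of $\Z e+\Z e'$.

Let $h$ be a finitely supported velocity and $\nabla_eh=h(\cdot+e)-h$.
Applying \eqref{eq:korn} on each coset gives $\|\nabla_eh\|^2\le C\rho^2\sum(A_ah)^2$, where the sum is over the angles of all translates of these two triangles.
Each angle occurs for boundedly many pairs $(e,e')$, and $|\mathcal B'|\ge\rho^2/C$.
Therefore $\sum_{e\in\mathcal B}\|\nabla_eh\|^2\le C\|Ah\|^2$.

A lattice vector $f$ with $|f|\le\rho/200$ is a difference of two elements of $\mathcal B$ in at least $\rho^2/C$ ways.
Averaging the triangle inequality gives $\|\nabla_fh\|\le C\|Ah\|/\rho$.
This extends to $|f|<\rho$ by adding boundedly many such vectors.
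Finally, $\|y'(0)\|^2\le|\mathcal O_0|\le C\rho^2$.
Thus the map $\xi\mapsto\nabla_fv$ has bounded norm, which proves \eqref{eq:small}.

Now use \eqref{eq:balance} with $g=z^2/\rho$ and $g=-\bar z$.
Up to a common term, these fields turn the bearing of $e$ at the rates $\psi_j(e/\rho)+\sigma\,O(|w_e|)$ to first order in $\sigma$, where
\[
\psi_1(z)=\Im z,\qquad\psi_2(z)=\sin2t,\qquad t=\arg z .
\]
Put $\psi=\frac{c\rho}2\psi_1-(\Re b)\psi_2$.
The contribution of $\Im b$ to \eqref{eq:turn} is even in $t$, and cancels from \eqref{eq:balance} by mirror symmetry.
By \eqref{eq:small}, every term containing a factor $w_e$ or $w_f$ has mean $O(1/|e|+1/|f|)$.
The average of these errors over all pairs is $O(1/\rho)$.
Also $[y_a]_2=-\cos\theta_a$.
Averaging over $e,f\in\mathcal O_0$ therefore gives, for $j=1,2$,
\[
\operatorname*{avg}_{e,f}\Big(\big(\psi(\tfrac f\rho)-\psi(\tfrac e\rho)\big)\sin^2\theta_{ef}-\tfrac12\sin2\theta_{ef}\Big)\big(\psi_j(\tfrac f\rho)-\psi_j(\tfrac e\rho)\big)=O(1/\rho).
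\]

Let $\langle\cdot\rangle$ be the average over the sector $|z|<1$, $|t|<\phi/2$, and let $\nu=\langle\cos2t\rangle=(\sin\phi)/\phi\ne0$.
The display is a linear system for the two coefficients of $\psi$.
As $\rho\to\infty$, it converges to the system with right side $\nu\langle\psi_j\psi_2\rangle$ and matrix
\[
E_{jk}=\langle\psi_j\psi_k\rangle-\nu\langle\psi_j\psi_k\cos2t\rangle+\langle\psi_j\psi_2\rangle\langle\psi_k\psi_2\rangle .
\]
This matrix is positive definite, since its quadratic form is the double average of $(\psi(z')-\psi(z))^2\sin^2(t'-t)$.
Cramer's rule gives
\[
\lim_{\rho\to\infty}\frac{c\rho}2=\frac{\nu^2}{\det E}\Big(\langle\psi_2^2\rangle\langle\psi_1\psi_2\cos2t\rangle-\langle\psi_1\psi_2\rangle\langle\psi_2^2\cos2t\rangle\Big).
\]
Let $s=\sin(\phi/2)$, so that $0<s<\sqrt3/2$.
Up to positive factors, the last three averages are
\[
\tfrac23s^3-\tfrac45s^5>0,\qquad\tfrac23s^3>0,\qquad\tfrac16\sin^3\phi<0 .
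\]
The limit is therefore positive.
\end{proof}

\begin{remark}
If every robot sees all six nearest neighbors, then $c=0$ by Remark \ref{rem:symmetry}, and maximum likelihood recovers the shape for $\sigma\le N^{-1/6}/\log N$.
After removing only the rearward bearing, every block is still rigid, but maximum likelihood fails at $\sigma=N^{-1/4}$.
The front of the team is enlarged relative to the rear, and rows perpendicular to the heading bend into concentric circular arcs.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusions}

For periodic planar grids with stably rigid blocks and $\sigma\le N^{-1/6}/\log N$, we determined the global minimizer of the noisy angle cost.
Its distortion is described by one complex constant $c$.
When $c\ne0$, least squares has the sharp threshold $N^{-1/4}$ within this range, and a second fit removes the distortion.
A common camera heading is enough to make $c$ nonzero in the two cases of Theorem \ref{thm:cameras}.

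These results are asymptotic.
A coarse quadrature of \eqref{eq:integral}, not used in any proof, suggests $c\approx10^{-2}$ in Theorem \ref{thm:cameras}(a), so the effect in that example requires a very large team.
They also concern the minimizer of the cost, and do not describe the basin of attraction of a distributed gradient flow.

Three questions remain open.
The first is the behavior at larger noise, in particular at fixed $\sigma$.
The second is the limit for nonperiodic networks, such as teams whose heading varies slowly in space.
The third is the case of three dimensions, where Liouville's theorem suggests that a M\"obius transformation replaces the exponential.

\begin{thebibliography}{99}
\small

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Box71} M.~J. Box. Bias in nonlinear estimation. \textit{J. Roy. Statist. Soc. B}, 33, 1971.

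\bibitem{Brezzi74} F.~Brezzi. On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. \textit{RAIRO Anal. Num\'er.}, 8, 1974.

\bibitem{Chandra96} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari. The electrical resistance of a graph captures its commute and cover times. \textit{Comput. Complexity}, 6, 1996.

\bibitem{CS94} J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \textit{J. Amer. Statist. Assoc.}, 89, 1994.

\bibitem{CR73} M.~Crouzeix and P.-A. Raviart. Conforming and nonconforming finite element methods for solving the stationary Stokes equations I. \textit{RAIRO}, 7, 1973.

\bibitem{Czajkowski22} M.~Czajkowski, C.~Coulais, M.~van Hecke, and D.~Z. Rocklin. Conformal elasticity of mechanism-based metamaterials. \textit{Nature Communications}, 13, 2022. arXiv:2103.12683.

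\bibitem{DG09} G.~Dubbelman and F.~C.~A. Groen. Bias reduction for stereo based motion estimation with applications to large scale visual odometry. In \textit{Proc. IEEE CVPR}, 2009.

\bibitem{Hu25} S.~Hu, G.~Zeng, W.~Xue, H.~Fang, and B.~Mu. Theoretical guarantees for AOA-based localization: consistency and asymptotic efficiency. arXiv:2507.07647, 2025.

\bibitem{Huang26} J.~Huang, G.~Jing, K.~Zhao, and Y.~Song. Equivalent graphical conditions for angle rigidity and angle-based network localization. arXiv:2611.02764, 2026.

\bibitem{Jing22} G.~Jing, C.~Wan, and R.~Dai. Angle-based sensor network localization. \textit{IEEE Trans. Automat. Control}, 67, 2022. arXiv:1912.01665.

\bibitem{Jing19} G.~Jing, G.~Zhang, H.~W.~J. Lee, and L.~Wang. Angle-based shape determination theory of planar graphs with application to formation stabilization. \textit{Automatica}, 105, 2019.

\bibitem{Liang23} C.~Liang et al. Performance optimization of angle-based network localization. In \textit{Proc. IEEE CDC}, 2023.

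\bibitem{Meissl76} P.~Meissl. Strength analysis of two-dimensional angular Anblock networks. \textit{Manuscripta Geodaetica}, 1, 1976.

\bibitem{NS48} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \textit{Econometrica}, 16, 1948.

\bibitem{Presenza26} J.~F. Presenza, L.~J. Colombo, I.~Mas, and J.~I. Giribet. Angle-based localization and rigidity maintenance control for multi-robot networks. arXiv:2604.11754, 2026. Revised as \textit{Angle rigidity for pose estimation in time-varying multi-robot networks}.

\bibitem{Shen10} Y.~Shen, H.~Wymeersch, and M.~Z. Win. Fundamental limits of wideband localization, Part II: cooperative networks. \textit{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem{Sun12} K.~Sun, A.~Souslov, X.~Mao, and T.~C. Lubensky. Surface phonons, elastic response, and conformal invariance in twisted kagome lattices. \textit{Proc. Natl. Acad. Sci. USA}, 109, 2012.

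\bibitem{Thurston} W.~P. Thurston. \textit{The Geometry and Topology of Three-Manifolds}, Chapters 3--4. Princeton lecture notes, 1980.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A positive lattice integral}

\begin{lemma}
In the setting of Theorem \ref{thm:cameras}(a), the quantity $\Gamma$ in \eqref{eq:gamma} is positive.
\label{lem:integral}
\end{lemma}
\begin{proof}
The notation introduced here is local to this proof.
Use the real fields $U=\Im(v/\zeta)$ and $W=\Im(v/\bar\zeta)$, for which $U+W=\Im v$.
Let translations by $\zeta$ and $\bar\zeta$ have Fourier multipliers $e^{\ii s}$ and $e^{\ii t}$, and put
\begin{gather*}
X=1-\cos s,\qquad Y=1-\cos t,\qquad Z=1-\cos(s+t),\\
\Sigma=X+Y,\qquad\Pi=XY,\qquad S=\sin s\sin t,\qquad d=\sin s-\sin t .
\end{gather*}
The bearing rotations $\gamma_e=\Im w_e$ have symbols
\[
\gamma_{\pm\zeta}=(\ii\sin s\mp X)U,\qquad
\gamma_{\pm\bar\zeta}=(\ii\sin t\mp Y)W,\qquad
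\gamma_1=(e^{\ii(s+t)}-1)(U+W).
\]
The symbol of $\|Av\|^2$ is $\frac34\sum|\gamma_e-\gamma_f|^2$, summed over the eight noncollinear pairs.
As a Hermitian form in $(U,W)$ it has matrix $\frac32\mathsf M$, where
\begin{gather*}
\mathsf M_{11}=4X+2Y+2Z(1+X),\qquad\mathsf M_{22}=4Y+2X+2Z(1+Y),\\
\mathsf M_{12}=Z(2+\Sigma)-2S-\ii Zd .
\end{gather*}
This matrix is positive definite almost everywhere, and the spectral density of $(U,W)$ is $\frac23\mathsf M^{-1}$.
Replacing each $V_{e,f}$ in \eqref{eq:gamma} by $|\gamma_e-\gamma_f|^2$ gives the form with matrix $4\mathsf G$, where
\[
\mathsf G_{11}=XZ,\qquad\mathsf G_{22}=YZ,\qquad
2\mathsf G_{12}=\Sigma Z+\ii\big(2X\sin t-2Y\sin s-Zd\big).
\]
Using $Zd^2=(2-Z)(\Sigma^2-4\Pi)$ and $d(X\sin t-Y\sin s)=\Sigma S-\Pi(4-\Sigma)$, we find
\begin{align*}
\operatorname{tr}(\mathsf G\operatorname{adj}\mathsf M)&=2Z\big(\Pi(2+\Sigma)+2\Sigma S\big),\\
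D\coloneqq\frac{\det\mathsf M}Z&=12\Sigma+2\Sigma^2+16\Pi+4S(2+\Sigma)+\frac{8\Sigma^2+4\Pi-4S^2}Z .
\end{align*}
Consequently,
\begin{equation}
\Gamma=\frac{16}3\int_{[-\pi,\pi]^2}\frac{\Pi(2+\Sigma)+2\Sigma S}{D}\,\frac{ds\,dt}{4\pi^2}.
\label{eq:integral}
\end{equation}

We pair $(s,t)$ with $(s,-t)$, which preserves $\Sigma$ and $\Pi$ and changes the sign of $S$.
Outside a null set, we may assume that $S>0$ and $X\ne Y$.
Let $Z_\pm$ and $D_\pm>0$ be the values at $(s,\pm t)$.
Then $Z_+-Z_-=2S$ and $Z_+Z_-=\Sigma^2-4\Pi$.
Moreover,
\[
S^2=\Pi(2-X)(2-Y)\le\Pi(2-\Sigma/2)^2\le4\Pi ,
\]
so $8\Sigma^2+4\Pi-4S^2\ge8Z_+Z_-$.
It follows that
\[
D_++D_-\ge24\Sigma,\qquad D_+-D_-\le8S(2+\Sigma)-16S=8S\Sigma .
\]
The sum of the two integrands, multiplied by $D_+D_-$, is therefore
\[
\Pi(2+\Sigma)(D_++D_-)-2\Sigma S(D_+-D_-)\ge16\Sigma\,(3\Pi-\Sigma S^2).
\]
This is positive, because $\Sigma(2-\Sigma/2)^2\le64/27<3$ for $0\le\Sigma\le4$.
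Hence $\Gamma>0$.
\end{proof}

\end{document}
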